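# On the Role of Stepsize Two in the Superlinear Convergence of Sequential Quadratic Programming for Degenerate Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study sequential quadratic programming (SQP) based on the ordinary quadratic subproblem of the $L^\infty$ exact penalty function, with uniformly positive definite and bounded matrices. The data are twice continuously differentiable, and neither a constraint qualification nor strict complementarity is assumed. We prove that superlinear convergence can be obtained without modifying the subproblem, by doubling a suitable matrix and the stepsize at every second step. With a line search safeguard, every accumulation point is stationary for the penalty function. If that function grows quadratically at an accumulation point, convergence is Q-superlinear over pairs of steps. The matrix is computed from a linear matrix inequality, or from an explicit formula when second-order sufficiency holds for all multipliers.

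The value two is a threshold. Along sequences tangent to the critical cone, matrices that make a stepsize $\alpha\in[1,2)$ superlinear exist if and only if second-order sufficiency holds for all multipliers. For $\alpha\ge2$ they exist if and only if quadratic growth holds.

**Keywords:** Superlinear Convergence, Nondifferentiable Exact Penalty, Degenerate Nonlinear Program, Quadratic Growth.

## 1 Introduction

SQP converges rapidly when the Lagrange multiplier at the solution is unique and a second-order sufficient condition holds [4]. Dependent active constraints can destroy uniqueness. For this case Anitescu [1] proved that SQP with the $L^\infty$ exact penalty function converges linearly for any uniformly positive definite and bounded matrices. He assumed the Mangasarian-Fromovitz constraint qualification (MFCQ) and Robinson's condition [20] that second-order sufficiency hold for every multiplier. The second assumption was weakened to quadratic growth in [2]. Section 3.4 of [1] states, on the evidence of [21], that Q-superlinear convergence requires a modified quadratic program. It then asks whether some version of the method can converge both globally and superlinearly.

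Subsequent work has mostly changed the subproblem. Stabilized SQP adds a dual proximal term [21, 13, 10]; see [12] for a globalization and [14, 23] for recent results. Its local theory needs no constraint qualification, but it needs a dual iterate near a suitable multiplier. Quadratically constrained subproblems give superlinear convergence under MFCQ and quadratic growth [3]. Closest to our setting are Fischer [11], who keeps the subproblem and selects the multiplier by an auxiliary quadratic program, and Wright [22], who tolerates small violations of the linearized constraints. Their analyses use MFCQ and second-order sufficiency together with complementarity or constant rank conditions.

In this paper we keep the subproblem and the type of matrices used in [1], and we determine what the matrix and the stepsize alone can achieve.

1. Alternating the stepsizes 1 and 2, with computable matrices and a line search safeguard, gives global convergence and, under quadratic growth of the penalty function, superlinear convergence (Theorem 3.4). This answers the question of [1] with the subproblem unchanged and with weaker assumptions.
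2. The two second-order conditions in [1] and [2] are exactly the conditions under which stepsizes in $[1,2)$ and in $[2,\infty)$, respectively, can be made superlinear along the critical cone (Theorem 2.4).
3. Some change to the classical Newton SQP method is necessary. It converges only linearly, from an open set of starting points, on a convex problem that satisfies all the assumptions of [1] on the problem (Proposition 3.5).

The mechanism is visible for the function $\max\{ax^2,bx^2\}$, where $0<a<b$. The Hessians of its Lagrangians at the origin are the numbers $2h$ with $h\in[a,b]$. Take $h\in(a,b)$. An SQP step with matrix $\alpha\cdot 2h$ and stepsize $\alpha$ maps $x$ to
$$\big(1-\operatorname{median}\{a/h,\ \alpha/2,\ b/h\}\big)\,x .$$
This is the solution only when $\alpha=2$, and then it is the solution for every $h$. Theorem 2.1 shows that, in general, stepsize two makes the choice of multiplier immaterial.

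Lengthening Newton steps at singular roots is an old idea [19], and extrapolation has been applied to SQP near critical multipliers [16]. We double the matrix as well as the step, so the same iteration serves for regular and degenerate problems. The identity behind the proof, (7) below, is a form of the Euler identity used for unconstrained minimization in [18].

### 1.1 Background and Assumptions

Consider the nonlinear program
$$\text{minimize } f(x)\quad\text{subject to } h(x)=0,\quad g(x)\le0, \tag{1}$$
with data twice continuously differentiable on $R^n$. Fix $c>0$ and let
$$\phi(x)=f(x)+cP(x),\qquad P(x)=\max\{0,\ \max_j|h_j(x)|,\ \max_j g_j(x)\}.$$
The SQP subproblem at $x$ is
$$\begin{aligned}\text{minimize }\quad&\nabla f(x)^Td+\tfrac12d^THd+c\zeta\\ \text{subject to }\quad&|h_j(x)+\nabla h_j(x)^Td|\le\zeta,\quad g_j(x)+\nabla g_j(x)^Td\le\zeta,\quad\zeta\ge0.\end{aligned}\tag{2}$$
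A *matrix class* $\mathcal H$ is the set of symmetric matrices with $\gamma_0I\preceq H\preceq\Gamma_0I$, for some $0<\gamma_0\le\Gamma_0$.

List the functions $f$, $f\pm ch_j$, and $f+cg_j$ as $f_1,\dots,f_p$, so that $\phi=\max_if_i$. Our proofs use only this representation. Let $\Delta$ be the unit simplex in $R^p$, and put
$$L(x,y)=\sum_iy_if_i(x),\qquad \ell(x,d,y)=L(x,y)+\nabla L(x,y)^Td,\qquad m(x,d)=\max_{y\in\Delta}\ell(x,d,y).$$
Derivatives are taken with respect to $x$. Eliminating $\zeta$ turns (2) into the minimization of $m(x,d)+\frac12d^THd$. Its unique solution $d=d(H,x)$ is characterized by the existence of a *subproblem multiplier* $y\in\Delta$ with
$$Hd+\nabla L(x,y)=0,\qquad \ell(x,d,y)=m(x,d). \tag{3}$$

Given a point $x^*$, write $\phi^*=\phi(x^*)$ and $\mathcal B=\{i:f_i(x^*)=\phi^*\}$. Let $a_i=\nabla f_i(x^*)$, $Q_i=\nabla^2f_i(x^*)$, $a_y=\sum_i y_ia_i$, and $Q_y=\sum_i y_iQ_i$. The multiplier set and the critical cone are
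$$\mathcal M=\{y\in\Delta:\ y_i=0\ (i\notin\mathcal B),\ a_y=0\},\qquad \mathcal C=\{w:\ a_i^Tw\le0\ (i\in\mathcal B)\}.$$
Throughout, $x^*$ is a *stationary point* of $\phi$, which means that $\mathcal M\neq\emptyset$. The two second-order conditions are
$$\min_{y\in\mathcal M}w^TQ_yw>0\quad\text{for all } w\in\mathcal C\setminus\{0\}, \tag{R}$$
$$\max_{y\in\mathcal M}w^TQ_yw>0\quad\text{for all } w\in\mathcal C\setminus\{0\}. \tag{Q}$$

To relate them to (1), suppose that $x^*$ is a Karush-Kuhn-Tucker (KKT) point with a multiplier of $\ell_1$ norm $c_0<c$. The functions $L(\cdot,y)$, $y\in\mathcal M$, are then the Lagrangians of (1) for the multipliers of norm at most $c$. Also, $\nabla f(x^*)^Tw\ge-c_0P'(x^*;w)$ for all $w$. Hence $w\in\mathcal C$ exactly when $P'(x^*;w)=0$ and $\nabla f(x^*)^Tw=0$, so $\mathcal C$ is the usual critical cone. Thus the second-order assumption of [1] implies (R), and second-order sufficiency for a single multiplier of norm less than $c$ implies (Q).

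We use Hoffman's bound [15]: for a fixed matrix $A$, the distance from $z$ to a nonempty set $\{z':Az'\le q\}$ is at most a constant times $\|(Az-q)^+\|$, and the constant is independent of $z$ and $q$. Linear programming duality and this bound show that, for any numbers $q_i$, $i\in\mathcal B$, there is a vector $z$ with
$$q_i+a_i^Tz\le\max_{y\in\mathcal M}\sum_{j\in\mathcal B}y_jq_j\quad(i\in\mathcal B),\qquad \|z\|\le \text{const}\cdot\max_i|q_i|. \tag{4}$$

Condition (Q) is known to be equivalent to *quadratic growth* (see [5]): for some $\sigma>0$ and all $x$ near $x^*$,
$$\phi(x)\ge\phi^*+\sigma\|x-x^*\|^2. \tag{5}$$
We recall the argument. If (5) fails, there is a sequence $x\to x^*$ with $\phi(x)-\phi^*\le o(\|x-x^*\|^2)$. A limiting direction $w$ lies in $\mathcal C$, and $L(\cdot,y)\le\phi$ gives $w^TQ_yw\le0$ for all $y\in\mathcal M$. Conversely, for $w\in\mathcal C$ apply (4) with $q_i=\frac12w^TQ_iw$. For $t\downarrow0$ this gives $\phi(x^*+tw+t^2z)\le\phi^*+\frac12t^2\max_{y\in\mathcal M}w^TQ_yw+o(t^2)$, so (5) implies (Q).

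For $i\in\mathcal B$, Taylor's theorem gives
$$f_i(x^*+e)-\phi^*=a_i^Te+\tfrac12e^TQ_ie+o(\|e\|^2),\qquad \nabla f_i(x^*+e)=a_i+Q_ie+o(\|e\|), \tag{6}$$
and therefore
$$2\big(f_i(x^*+e)-\phi^*\big)-\nabla f_i(x^*+e)^Te=a_i^Te+o(\|e\|^2). \tag{7}$$
The Hessian $Q_i$ does not appear on the right of (7). By the *Lipschitz case* we mean that the Hessians of the data are Lipschitz near $x^*$. In that case each remainder $o(\|e\|^k)$ above is $O(\|e\|^{k+1})$.

We also use an elementary fact.

**(F)** If $F_1$ and $F_2\ge0$ are continuous on a compact set, and $F_1>0$ wherever $F_2=0$, then $F_1+KF_2\ge\kappa$ on that set for some $K,\kappa>0$.

From now on $r=\|x-x^*\|$. Order symbols refer to $r\to0$. They are uniform over the matrices of a given class and over the choice of subproblem multiplier.

## 2 Properties of the SQP Step for the Degenerate Case

The first theorem is an estimate of Dennis-Moré type [8] for a unit step followed by a double step. The matrix may be compared with the Hessian of the Lagrangian at any multiplier. No second-order condition is assumed.

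**Theorem 2.1** *Let $\mathcal H$ be a matrix class. For $H,G\in\mathcal H$ put*
$$u=x+d(H,x),\qquad v=u+2\,d(2G,u).$$
*Then*
$$\|v-x^*\|\le O\Big(\min_{y\in\mathcal M}\|(G-Q_y)(u-x^*)\|\Big)+o(r).$$
*In the Lipschitz case, $o(r)$ can be replaced by $O(r^{3/2})$.*

We locate the solution of a subproblem by exhibiting a pair that almost satisfies (3).

**Lemma 2.2** *Let $H\succeq\gamma_0I$, $d_0\in R^n$, and $y\in\Delta$. Define the gap $\epsilon=m(x,d_0)-\ell(x,d_0,y)\ge0$ and the residual $\pi=Hd_0+\nabla L(x,y)$. Then*
$$\|d(H,x)-d_0\|\le\|\pi\|/\gamma_0+\sqrt{\epsilon/\gamma_0}.$$

**Proof** Let $d=d(H,x)$, with subproblem multiplier $y'$. We have $\ell(x,d,y)\le\ell(x,d,y')$ and $\ell(x,d_0,y')\le\ell(x,d_0,y)+\epsilon$. Adding these inequalities gives
$$(\nabla L(x,y)-\nabla L(x,y'))^T(d-d_0)\le\epsilon.$$
By (3), the first factor equals $\pi+H(d-d_0)$. Thus $t=\|d-d_0\|$ satisfies $\gamma_0t^2\le\|\pi\|t+\epsilon$, and the bound follows. □

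**Lemma 2.3** *Let $H\in\mathcal H$, and let $d=d(H,x)$ have subproblem multiplier $y$. For $x$ near $x^*$:*

a) *$\|d\|=O(r)$ and $\phi(x+d)\le\phi^*+O(r^2)$;*

b) *$\operatorname{dist}(x+d-x^*,\mathcal C)=O(r^2)$;*

c) *$y$ is supported on $\mathcal B$, $\|a_y\|=O(r)$, and $\operatorname{dist}(y,\mathcal M)=O(r)$.*

**Proof** Take $d_0=x^*-x$. Then $f_i(x)+\nabla f_i(x)^Td_0=f_i(x^*)+O(r^2)$ for every $i$. With any element of $\mathcal M$, the gap in Lemma 2.2 is $O(r^2)$ and the residual is $O(r)$. Hence $\|d\|=O(r)$. By optimality,
$$m(x,d)\le m(x,d_0)+\tfrac12d_0^THd_0\le\phi^*+O(r^2).$$
Since $\phi(x+d)=m(x,d)+O(\|d\|^2)$, part a follows.

Part a and (6) give $a_i^T(x+d-x^*)\le O(r^2)$ for $i\in\mathcal B$. Hoffman's bound gives part b.

When $r$ and $d$ are small, only indices in $\mathcal B$ attain the maximum in $m(x,d)$. So $y$ is supported on $\mathcal B$. By (3), $a_y=-Hd+O(r)=O(r)$. Hoffman's bound for the system defining $\mathcal M$ completes part c. □

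**Note** Suppose that $x^*$ is a KKT point satisfying MFCQ and that $c$ exceeds the $\ell_1$ norms of all its multipliers. If $\zeta>0$ at the solution of (2), the multiplier of (1) induced by $y$ has norm exactly $c$. Part c rules this out near $x^*$. In that setting $d(H,x)$ therefore solves the usual quadratic program with the constraints $h+\nabla h^Td=0$ and $g+\nabla g^Td\le0$, and our local results apply to that program as well.

**Proof of Theorem 2.1** Let $e=u-x^*$. By Lemma 2.3, $\|e\|=O(r)$ and $e=w+\xi$, where $w\in\mathcal C$ and $\|\xi\|=O(r^2)$. Put $d_0=-(e+\xi)/2$. For $i\in\mathcal B$, identity (7) and the relation $\nabla f_i(u)^T\xi=a_i^T\xi+O(r^3)$ give
$$2\big(f_i(u)+\nabla f_i(u)^Td_0-\phi^*\big)=a_i^Te-a_i^T\xi+o(r^2)=a_i^Tw+o(r^2). \tag{8}$$
Since $a_i^Tw\le0$, we have $m(u,d_0)\le\phi^*+o(r^2)$. For every $y\in\mathcal M$ we have $a_y=0$, so (8) gives $\ell(u,d_0,y)=\phi^*+o(r^2)$. The gap of $(d_0,y)$ at $u$ is thus $o(r^2)$, uniformly over $\mathcal M$. The residual for the matrix $2G$ is
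$$2Gd_0+\nabla L(u,y)=-(G-Q_y)e+o(r).$$
Finally, $v-x^*=2(d(2G,u)-d_0)-\xi$, and Lemma 2.2 gives the result. In the Lipschitz case the gap is $O(r^3)$ and the remainder in the residual is $O(r^2)$. □

We next determine which stepsizes can be superlinear. A sequence $x\to x^*$, $x\ne x^*$, is *tangential* if $\operatorname{dist}(x-x^*,\mathcal C)=o(r)$. These sequences are the relevant ones: by Lemma 2.3b, if unit steps reduce the error by no more than a fixed factor, the points they produce form a tangential sequence.

Call a stepsize $\alpha\ge1$ *efficient* if there are a matrix class $\mathcal H$ and matrices $H(x)\in\mathcal H$ such that
$$\|x+\alpha\,d(H(x),x)-x^*\|=o(\|x-x^*\|) \tag{9}$$
along every tangential sequence.

**Theorem 2.4** *Let $x^*$ be a stationary point of $\phi$.*

a) *A stepsize $\alpha\in[1,2)$ is efficient if and only if (R) holds. Under (R), and for $\alpha=1$, the matrices can be chosen so that (9) holds along every sequence $x\to x^*$.*

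b) *A stepsize $\alpha\ge2$ is efficient if and only if (Q) holds.*

The necessity statements come from the next lemma, which also allows variable stepsizes.

**Lemma 2.5** *Consider a tangential sequence with $(x-x^*)/r\to\bar w$. Suppose that, along it, matrices $H\in\mathcal H$ and stepsizes $\alpha\in(0,\bar\alpha]$ satisfy $\|x+\alpha d(H,x)-x^*\|=o(r)$. Then $\bar w^TQ_{y^*}\bar w>0$ for some $y^*\in\mathcal M$. If $\bar\alpha<2$, this holds for every $y^*\in\mathcal M$.*

**Proof** Write $e=x-x^*$, $d=d(H,x)$, and $\beta=1/\alpha$, and let $y$ be a subproblem multiplier. Since $\|d\|=O(r)$, the numbers $\beta$ are eventually bounded, and $d=-\beta e+o(r)$. By (3),
$$D:=\nabla L(x,y)^Te=\beta e^THe+o(r^2)\ge(\gamma_0/\bar\alpha)r^2+o(r^2). \tag{10}$$
By Lemma 2.3c, $a_y^Tw\le0$ for $w\in\mathcal C$, and $\|a_y\|=O(r)$. The sequence is tangential, so
$$a_y^Te\le o(r^2). \tag{11}$$
By (6), $D=a_y^Te+e^TQ_ye+o(r^2)$. Hence $e^TQ_ye\ge(\gamma_0/\bar\alpha)r^2+o(r^2)$. Any accumulation point of the multipliers $y$ lies in $\mathcal M$, and this proves the first claim.

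Now let $\bar\alpha<2$ and $y^*\in\mathcal M$. Both $\nabla L(x,y)$ and $\nabla L(x,y^*)$ are $O(r)$. From (7) and (11),
$$\ell(x,d,y)-\phi^*=\tfrac12(D+a_y^Te)-\beta D+o(r^2)\le(\tfrac12-\beta)D+o(r^2).$$
From (6),
$$\ell(x,d,y^*)-\phi^*=(\tfrac12-\beta)\,e^TQ_{y^*}e+o(r^2).$$
By (3), $\ell(x,d,y^*)\le\ell(x,d,y)$. Since $\beta-\frac12\ge1/\bar\alpha-\frac12>0$, we obtain $e^TQ_{y^*}e\ge D+o(r^2)$. The second claim follows from (10). □

**Proof of Theorem 2.4** For necessity, apply Lemma 2.5 to the points $x^*+t\bar w$, $t\downarrow0$, for each unit vector $\bar w\in\mathcal C$.

For sufficiency, let $e=x-x^*$ and $\beta=1/\alpha\le1$, and let $w$ be the projection of $e$ onto $\mathcal C$. Assume that the sequence is tangential or that $\alpha=1$. In either case $(1-\beta)(e-w)=o(r)$.

Choose $y^*\in\mathcal M$ to minimize $e^TQ_ye$ if $\alpha<2$, and to maximize it if $\alpha\ge2$. Put $q_i=(\frac12-\beta)e^TQ_ie$. Then $y^*$ attains the maximum in (4), whose value we call $\theta$. Let $z=O(r^2)$ be given by (4), and set
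$$d_0=-e+(1-\beta)w+z=-\beta e+o(r).$$
For $i\in\mathcal B$, (6) gives
$$f_i(x)+\nabla f_i(x)^Td_0-\phi^*=(1-\beta)a_i^Tw+a_i^Tz+q_i+o(r^2). \tag{12}$$
Each right-hand side is at most $\theta+o(r^2)$, and their average with weights $y^*$ is $\theta+o(r^2)$. So the gap of $(d_0,y^*)$ is $o(r^2)$.

It remains to make the residual small. If $\|b\|\le K'r$ and $e^Tb\ge\kappa r^2$, the matrix
$$S(e,b)=I-\frac{ee^T}{r^2}+\frac{bb^T}{e^Tb}$$
is positive definite and maps $e$ to $b$. It depends continuously on $(e/r,b/r)$, which ranges over a compact set. It therefore belongs to a matrix class determined by $K'$ and $\kappa$.

*Case $\alpha>1$.* Take $b=Q_{y^*}e$. By (R) or (Q), as appropriate, and by compactness of the unit sphere in $\mathcal C$, there is a $\kappa>0$ such that $e^Tb\ge\kappa r^2$ holds eventually along every tangential sequence. Put $H(x)=\alpha S(e,b)$ where this inequality holds, and $H(x)=I$ elsewhere. The residual of $(d_0,y^*)$ is then $-b+Q_{y^*}e+o(r)=o(r)$.

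*Case $\alpha=1$.* Choose $j\in\mathcal B$ to maximize $a_j^Te$. This maximum is nonnegative because $\mathcal M\ne\emptyset$, and it vanishes only for $e\in\mathcal C$. By (R) and (F), there are constants $K,\kappa>0$ such that $b=Q_{y^*}e+Kra_j$ satisfies $e^Tb\ge\kappa r^2$ for all $e$. Put $H(x)=S(e,b)$ and $y=(1-Kr)y^*+Kr\mathbf 1_j$, where $\mathbf 1_j$ is the $j$th vertex of $\Delta$. The quantities in (12) are now $O(r^2)$, so the gap of $(d_0,y)$ is still $o(r^2)$. Moreover $\nabla L(x,y)=b+o(r)$, so the residual is $o(r)$.

In both cases Lemma 2.2 gives $d(H(x),x)=-\beta e+o(r)$, which is (9). □

**Note** A stepsize below two forces the subproblem to select a multiplier of small curvature along the error, which is why every multiplier must then have positive curvature. The matrices in this proof are defined in terms of $x^*$, so Theorem 2.4 is an existence statement. Section 3 gives computable matrices for $\alpha=2$.

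The obstruction can persist along an entire sequence of iterates.

**Corollary 2.6** *Suppose that $\min_{y\in\mathcal M}w^TQ_yw\le0$ for every $w\in\mathcal C$, and let $\mathcal H$ be any matrix class. There exist $\kappa,\delta>0$ with the following property. Let $x^{k+1}=x^k+d(H^k,x^k)$ with arbitrary $H^k\in\mathcal H$, where $x^0\ne x^*$ and $\operatorname{dist}(x^0-x^*,\mathcal C)\le\kappa\|x^0-x^*\|$. Then*
$$\|x^{k+1}-x^*\|\ge\kappa\|x^k-x^*\|$$
*for as long as the iterates stay within distance $\delta$ of $x^*$.*

**Proof** Write $x^+=x+d(H,x)$. There is a $\kappa>0$ such that $\|x^+-x^*\|\ge\kappa r$ whenever $H\in\mathcal H$, $0<r\le\kappa$, and $\operatorname{dist}(x-x^*,\mathcal C)\le\kappa r$. Otherwise, letting $\kappa\to0$ and passing to a subsequence would contradict Lemma 2.5. By Lemma 2.3b, we can choose $\delta\le\kappa$ so that such points with $r\le\delta$ also satisfy
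$$\operatorname{dist}(x^+-x^*,\mathcal C)\le\kappa^2r\le\kappa\|x^+-x^*\|.$$
The claim follows by induction. □

For example, minimize $x_2$ subject to $x_1^2\le x_2$ and $x_2\ge0$, with $c>1$. This problem is convex and has a Slater point. The cone $\mathcal C$ is the $x_1$ axis, and $w^TQ_yw$ ranges over $[0,2w_1^2]$. Thus (Q) holds, and yet Corollary 2.6 applies.

## 3 Superlinear Convergence of the SQP with Stepsizes One and Two

Theorem 2.1 requires a positive definite $G$ that acts on $e=u-x^*$ like a Hessian of the Lagrangian. If all the matrices $Q_y$, $y\in\mathcal M$, are positive definite, Lemma 2.3c shows that $G=\nabla^2L(u,y)$ works with any subproblem multiplier $y$. In general the Hessian has to be convexified without changing its action on the unknown vector $e$.

We do this with a computable approximate equation $Ne\approx b$. If $\Pi$ is the orthogonal projector onto $b^\perp$ (the identity if $b=0$), then $N^T\Pi N$ is positive semidefinite and almost annihilates $e$.

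Let $d=d(H,x)\ne0$, $u=x+d$, and $\rho=\|d\|$. In the manner of [9], estimate the active set by
$$\mathcal A=\{i:\ f_i(u)\ge\phi(u)-\sqrt\rho\}.$$
Let $J$ have the rows $\nabla f_i(u)^T$, and let $b_0\le0$ have the entries $f_i(u)-\phi(u)$, for $i\in\mathcal A$. We consider two rules.

**Rule I.** Take $N=J$ and $b=b_0$. The only candidate for $y$ is the multiplier returned with $d$.

**Rule II.** Let $Z$ and $Y$ be the spectral projectors of $J^TJ$ and $JJ^T$, respectively, for the eigenvalues at most $\rho$. (Estimated null spaces are also used in [17].) Regard the columns $Y_j$, $j\in\mathcal A$, as vectors in $R^p$ supported on $\mathcal A$. Form $N$ by stacking $J$ and the matrices $N_j$, and form $b$ by stacking $b_0$ and the vectors $b_j$, where
$$N_j=Z\,\nabla^2L(u,Y_j),\qquad b_j=Z\,\nabla L(u,Y_j).$$
Every $y\in\Delta$ is a candidate.

Under either rule, find the smallest $M\in\{1,2,4,\dots\}$, with $M\le1/\rho$, for which some candidate $y$ supported on $\mathcal A$ satisfies
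$$\|\nabla L(u,y)\|\le M\rho,\qquad G:=\nabla^2L(u,y)+M\,N^T\Pi N\succeq M^{-1}I. \tag{13}$$
The rule returns $G$ for any such $y$, and it *fails* if there is no such $M$. For each $M$, Rule I needs only a definiteness test. Rule II needs the solution of a convex semidefinite feasibility problem in $y$.

In Sections 3.1 and 3.2 we assume (R) if Rule I is used and (Q) if Rule II is used. In both cases (5) holds.

### 3.1 Outline of the Proof

Fix $\eta\in(0,\frac12)$. A superlinear step may increase $\phi$, so we measure progress one step ahead, in the spirit of the watchdog technique [6]:
$$\psi(H,x)=\min\{\phi(x),\ \phi(x+d)+\eta\,d^THd\},\qquad d=d(H,x).$$

**Step 1** Near $x^*$, $\rho$ is comparable to $r$, and $\psi-\phi^*$ is comparable to $r^2$.

**Step 2** Near $x^*$, the rule succeeds with bounded $M$, and $(G-Q_{y^*})(u-x^*)=o(r)$ for some $y^*\in\mathcal M$.

By Step 2 and Theorem 2.1, a pair of steps reduces the error superlinearly. By Step 1, it then passes a descent test on $\psi$. Whenever the test is not passed, the ordinary Armijo step decreases $\psi$.

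### 3.2 Proof of the Technical Results

The first lemma is a version of the error bounds in [1, 2]. We prove it in the present setting.

**Lemma 3.1** *There are $c_1,c_2>0$ such that, for $x$ near $x^*$ and $H\in\mathcal H$,*
$$c_1r\le\|d(H,x)\|\le c_2r,\qquad c_1r^2\le\psi(H,x)-\phi^*\le c_2r^2.$$

**Proof** The upper bounds follow from Lemma 2.3a. Let $d=d(H,x)$ have subproblem multiplier $y$, and write $e=x-x^*$ and $\rho=\|d\|$. By (5), (3), and (7),
$$\begin{aligned}\sigma\|e+d\|^2&\le\phi(x+d)-\phi^*=L(x,y)-\phi^*+O(\rho^2)\\&=\tfrac12\nabla L(x,y)^Te+\tfrac12a_y^Te+O(\rho^2)+o(r^2).\end{aligned}$$
Here $\nabla L(x,y)^Te=O(\rho r)$ by (3). Lemma 2.3 gives
$$a_y^Te=a_y^T(e+d)-a_y^Td\le\|a_y\|\big(\operatorname{dist}(e+d,\mathcal C)+\rho\big)=O(r^3)+O(\rho r).$$
Hence $\sigma(r-\rho)^2\le O(\rho r)+o(r^2)$. This excludes $\rho/r\to0$ and proves the first lower bound. The second follows from $\phi(x)\ge\phi^*+\sigma r^2$, $\phi(x+d)\ge\phi^*$, and $d^THd\ge\gamma_0\rho^2$. □

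Let $J^*$ be the matrix with rows $a_i^T$, $i\in\mathcal B$.

**Lemma 3.2** *For $x\ne x^*$ near $x^*$, we have $\mathcal A=\mathcal B$ and $N(u-x^*)-b=o(r)$. The last quantity is $O(r^2)$ in the Lipschitz case. As $x\to x^*$, $N$ tends to a matrix $N^*$ whose first block is $J^*$. Under Rule II, $N^*$ is injective.*

**Proof** Let $e=u-x^*=O(r)$. The quantity $\phi(u)-f_i(u)$ is $O(r)$ for $i\in\mathcal B$ and is bounded away from zero otherwise. Lemma 3.1 therefore gives $\mathcal A=\mathcal B$, and hence $J=J^*+O(r)$. By (5) and Lemma 2.3a, $\phi(u)=\phi^*+O(r^2)$. Consequently $Je-b_0=O(r^2)$. This settles Rule I.

For Rule II, let $Z^*$ and $Y^*$ be the orthogonal projectors onto $\ker J^*$ and $\ker J^{*T}$. The eigenvalues of $J^TJ$ and $JJ^T$ that tend to zero are $O(r^2)$, because the singular values of $J$ differ from those of $J^*$ by $O(r)$. The other eigenvalues stay bounded away from zero, so $\rho$ separates the two groups. A spectral projector for an isolated group of eigenvalues of a symmetric matrix is a locally Lipschitz function of the matrix [7]. Thus $Z=Z^*+O(r)$ and $Y=Y^*+O(r)$.

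By (6),
$$b_j-N_je=ZJ^{*T}Y_j+o(r),$$
with remainder $O(r^2)$ in the Lipschitz case. Since $Z^*J^{*T}=0$ and $J^{*T}Y^*=0$,
$$ZJ^{*T}Y_j=(Z-Z^*)J^{*T}(Y_j-Y_j^*)=O(r^2).$$
This proves the estimate. Also, $N_j\to Z^*Q_{Y_j^*}$.

Suppose that $N^*w=0$. Then $J^*w=0$, so $w\in\mathcal C$ and $Z^*w=w$. The remaining blocks give $w^TQ_{Y_j^*}w=0$ for all $j$. Every $y\in\mathcal M$ lies in $\ker J^{*T}$ and is therefore a linear combination of the vectors $Y_j^*$. Hence $w^TQ_yw=0$ on $\mathcal M$, and (Q) gives $w=0$. □

**Lemma 3.3** *For $x\ne x^*$ near $x^*$, the rule succeeds, and the matrices $G$ that it returns belong to a fixed matrix class. Moreover,*
$$\min_{y^*\in\mathcal M}\|(G-Q_{y^*})(u-x^*)\|=o(r),$$
*and this quantity is $O(r^2)$ in the Lipschitz case.*

**Proof** Let $\mathcal S$ be the compact set of vectors $s$, of the same dimension as $b$, that have norm 0 or 1 and a nonpositive first block. Put $\Pi_s=I-ss^T$. The projector $\Pi$ used by the rule equals $\Pi_s$ for some $s\in\mathcal S$.

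If $\Pi_sN^*w=0$, then $N^*w$ is a multiple of $s$. In that case $J^*w\le0$ or $J^*w\ge0$. Therefore
$$\ker(\Pi_sN^*)\subset\mathcal C\cup(-\mathcal C). \tag{14}$$
We claim that there are $K,\kappa>0$ such that, for every $s\in\mathcal S$,
$$Q_{y^*}+K\,N^{*T}\Pi_sN^*\succeq\kappa I \tag{15}$$
holds for every $y^*\in\mathcal M$ under Rule I, and for some $y^*\in\mathcal M$ under Rule II.

For Rule I, apply (F) to $w^TQ_{y^*}w$ and $\|\Pi_sN^*w\|^2$ on the set of triples $(s,y^*,w)$ with $\|w\|=1$. The hypothesis of (F) follows from (14) and (R).

For Rule II, fix $s$. Since $N^*$ is injective, the kernel in (14) has dimension at most one. By (14) and (Q), some $Q_{y^*}$ is positive definite on it. Then (F) gives (15) for this $s$. After halving $\kappa$, the inequality persists for nearby $s$. A finite cover of $\mathcal S$ gives uniform constants, and the claim is proved.

We now exhibit a candidate that satisfies (13). Under Rule I, the subproblem multiplier is supported on $\mathcal B=\mathcal A$ and lies within $O(r)$ of some $y^*\in\mathcal M$. Under Rule II, take $y=y^*$ from (15). In both cases $\|\nabla L(u,y)\|=O(r)=O(\rho)$, and for small $r$,
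$$\nabla^2L(u,y)+KN^T\Pi N\succeq\tfrac12\kappa I.$$
So (13) holds for a fixed, sufficiently large power of two $\bar M$. Near $x^*$ we have $\bar M\le1/\rho$. The rule therefore succeeds with some $M\le\bar M$, and the returned matrix is bounded and satisfies $G\succeq\bar M^{-1}I$.

The vector $y$ actually selected has $\|a_y\|\le\bar M\rho+O(r)=O(r)$. By Hoffman's bound it lies within $O(r)$ of some $y^*\in\mathcal M$. With $e=u-x^*$, the relation $\Pi b=0$ gives
$$(G-Q_{y^*})e=\big(\nabla^2L(u,y)-Q_{y^*}\big)e+MN^T\Pi(Ne-b).$$
Lemma 3.2 now yields both estimates. □

### 3.3 The Algorithm and the Superlinear Convergence Theorem

Choose $x^0$, $\tau\in(0,1)$, one of the two rules, and arbitrary matrices $H^k$ from a class $\mathcal H$ (for instance $H^k=I$). Iteration $k$ is as follows.

1. Compute $d^k=d(H^k,x^k)$ and a subproblem multiplier $y^k$. Stop if $d^k=0$. Set $u^k=x^k+d^k$.
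2. Compute $G^k$ by the chosen rule. If the rule fails, go to Step 4.
3. Set $v^k=u^k+2\,d(2G^k,u^k)$. If
$$\psi(H^{k+1},v^k)\le\psi(H^k,x^k)-\|d^k\|^3, \tag{16}$$
set $x^{k+1}=v^k$ and end the iteration.
4. Set $x^{k+1}=x^k+\alpha^kd^k$, where $\alpha^k$ is the largest $\alpha\in\{1,\tau,\tau^2,\dots\}$ with
$$\phi(x^k+\alpha d^k)\le\phi(x^k)-\eta\alpha\,(d^k)^TH^kd^k.$$

Steps 1 and 4 are the Armijo algorithm analyzed in [1], with a fixed penalty parameter. When (16) holds, the subproblem solved to evaluate its left side is Step 1 of the next iteration. Such an iteration therefore costs two quadratic programs of the form (2).

**Theorem 3.4** *Let the data of (1) be twice continuously differentiable, and let $x^k$ be generated by the algorithm.*

a) *If the algorithm stops, it does so at a stationary point of $\phi$. Otherwise every accumulation point of $x^k$ is a stationary point of $\phi$.*

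b) *Let $x^*$ be a stationary point that satisfies (R) if Rule I is used, or quadratic growth (5) if Rule II is used. Suppose that some iterate is sufficiently close to $x^*$, as happens if $x^*$ is an accumulation point. From then on $x^{k+1}=v^k$, and the iterates either stop at $x^*$ or converge to it Q-superlinearly. In the Lipschitz case,*
$$\|x^{k+1}-x^*\|=O(\|x^k-x^*\|^{3/2}).$$

**Proof** a) If $d^k=0$, then (3) says that $x^k$ is stationary. In general, (3) gives
$$m(x,d)=L(x,y)-d^THd\le\phi(x)-d^THd.$$
For $x$ in a bounded set, $d$ is bounded by (3). Convexity of $m(x,\cdot)$ and Taylor's theorem then give
$$\phi(x+\alpha d)\le\phi(x)-\alpha\,d^THd+c_3\alpha^2\|d\|^2,\qquad\alpha\in[0,1],$$
with $c_3$ depending only on that set and on $\mathcal H$. So Step 4 is well defined, and its stepsizes are bounded away from zero on bounded sets.

Write $\psi_k=\psi(H^k,x^k)$. When Step 4 is used,
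$$\psi_{k+1}\le\phi(x^{k+1})\le\psi_k-\eta\alpha^k(d^k)^TH^kd^k. \tag{17}$$
Indeed, if $\psi_k=\phi(x^k)$, the second inequality is the Armijo condition. If $\psi_k<\phi(x^k)$, then $\alpha^k=1$ and it holds with equality.

By (16) and (17), $\psi_k$ decreases. Suppose that a subsequence of $x^k$ converges to $\bar x$. Along it $\psi_k$ is bounded, so the whole sequence $\psi_k$ converges. Then (16) and (17) force $d^k\to0$ along the subsequence. Passing to a further subsequence with $y^k\to\bar y$, we obtain from (3) that $\nabla L(\bar x,\bar y)=0$ and $L(\bar x,\bar y)=\phi(\bar x)$. Thus $\bar x$ is stationary.

b) Let $r=\|x^k-x^*\|$ be small. By Lemma 3.1, $d^k=0$ exactly when $r=0$. Suppose that $r>0$. By Lemma 3.3 the rule succeeds. Theorem 2.1, applied to a class containing both $\mathcal H$ and the matrices $G^k$, gives $\|v^k-x^*\|=o(r)$. In the Lipschitz case it gives $O(r^{3/2})$. By Lemma 3.1,
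$$\psi(H^{k+1},v^k)\le\phi^*+o(r^2),\qquad \psi_k-\|d^k\|^3\ge\phi^*+c_1r^2-c_2^3r^3.$$
Hence there is a ball around $x^*$ in which (16) holds and $\|v^k-x^*\|\le r/2$. Once the iterates enter this ball, they remain in it and converge at the stated rates. □

### 3.4 The Classical Newton Iteration

The classical method takes unit steps and uses the Hessian of the Lagrangian at the multiplier returned by the previous quadratic program. An example in [21] shows that an individual step of this method can fail to be superlinear under degeneracy. Section 2 suggests how to make the failure permanent: arrange for each step to turn the error toward a direction in which a different multiplier has the least curvature.

Let $D_0=\operatorname{diag}(9,10,12)$, $D_1=\operatorname{diag}(12,9,10)$, and $D_2=\operatorname{diag}(10,12,9)$. For $x=(z,t)\in R^3\times R$, consider
$$\text{minimize } t\quad\text{subject to }\tfrac12z^TD_jz\le t,\quad j=0,1,2. \tag{18}$$
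This convex problem has a Slater point, and its solution is $x^*=0$. The multipliers form the unit simplex. Second-order sufficiency holds for all of them, and some are strictly complementary.

**Proposition 3.5** *There is a nonempty open set of primal-dual starting points from which the classical Newton SQP method for (18) has uniquely defined iterates and multipliers, and*
$$\lim_{k\to\infty}\|x^k-x^*\|^{1/k}=180^{-1/3}.$$

**Proof** Let $\mu$ be the current multiplier and $D_\mu=\sum_j\mu_jD_j$. After elimination of $t$, the subproblem is
$$\min_d\ \max_j\big(\tfrac12z^TD_jz+z^TD_jd\big)+\tfrac12d^TD_\mu d. \tag{19}$$
Suppose that $\mu$ is the vertex with index 0, and let $d=-D_0^{-1}D_1z$. At this $d$, the term with index 1 exceeds the terms with indices 0 and 2 by
$$\tfrac1{30}(-75z_1^2+12z_2^2+20z_3^2)\qquad\text{and}\qquad\tfrac1{15}(-25z_1^2+18z_2^2-5z_3^2). \tag{20}$$
If both quantities are positive, $d$ is the unique solution of (19), and the unique multiplier is the vertex with index 1. In that case
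$$z+d=(-z_1/3,\ z_2/10,\ z_3/6)=UTz,$$
where $Uz=(z_3,z_1,z_2)$ and $Tz=(z_2/10,\ z_3/6,\ -z_1/3)$.

With indices modulo 3, $D_{j+1}=UD_jU^T$. By this symmetry, the iterates are $z^k=U^kT^kz^0$ as long as the quantities (20) are positive at $z^0,Tz^0,T^2z^0,\dots$. Since $T^3=-I/180$, only the first three points need to be checked.

For $z^0=(1,2,2)$ these points are proportional to $(1,2,2)$, $(3,5,-5)$, and $(3,-5,-6)$. At these three vectors the two parentheses in (20) take the values $(53,27)$, $(125,100)$, and $(345,45)$. All are positive.

The inequalities are strict. A small change in $z^0$ and $\mu^0$ thus leaves only index 1 active in the first subproblem, leaves $\mu^1$ unchanged, and preserves the conditions for the next three steps. For all such starting points, and any $t^0$, we have $z^{k+3}=-z^k/180\ne0$ for $k\ge1$. Since $t^{k+1}=O(\|z^k\|^2)$, the limit follows. □

In contrast, replace $D_\mu$ by $2D_\mu$ in (19), for any $\mu$ in the simplex. At $d=-z/2$ all three terms in the maximum vanish, and $\mu$ is a multiplier. Stepsize two then gives $z=0$ at once.

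## 4 Conclusions

Constraint degeneracy does not force a modification of the SQP subproblem. With uniformly positive definite matrices near the solution, the stepsizes 1 and 2 in alternation give superlinear convergence whenever the penalty function grows quadratically. An Armijo safeguard preserves global convergence to stationary points of that function. Under the second-order condition of [1], the required matrix is explicit and can be formed from any multiplier returned by the subproblem.

The analysis also gives an algorithmic meaning to the two second-order conditions. Along the critical cone, Robinson's condition is necessary and sufficient for superlinear steps with a stepsize in $[1,2)$, and quadratic growth is necessary and sufficient from stepsize two onward.

The order proved here, $3/2$ per pair of subproblems, is lower than the quadratic order that stabilized SQP attains under its own assumptions. Our constants depend on Hoffman constants at the solution, and the penalty parameter is held fixed.
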